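# On the Cost of Knowing What Another Observer Knows: Tight Exponents for Epistemic Properties in Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the double-estimator of Cui, Ma, Li and Yin can be improved. A system with $n$ states is watched by two agents, and the high-level one must infer whether a predicate holds for the state estimate of the low-level one. We measure a predicate by its *evidence size* $c$, the number of states of an estimate that must be retained to fix its value. We prove that the smallest monitor for this inference has $2^{\Theta((\sqrt n+c)2^n)}$ states in the worst case over systems and predicates. The shortest counterexample to "you never know that I don't know" has the same worst-case length. For fixed alphabets, predicates computable in polynomial space and regularly growing $c(n)$, verifying this property takes nondeterministic space $O((\sqrt n+c)2^n)$, and no algorithm achieves a smaller order. The lower bounds are unconditional and use eleven events. When the high-level observation is a function of the low-level one, the exponents and the space bound drop by a factor of $n$. In particular, the exponent $n2^n$ of the double-estimator is optimal for general predicates, whereas for distinguishability it can be lowered to $\sqrt n\,2^n$ and no further.

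## 1. Introduction

### 1.1 Backgrounds and Motivations

Cui, Ma, Li and Yin [1] introduced *epistemic properties* of partially-observed discrete-event systems (DES). In their framework, a low-level observer estimates the state of the system, and its knowledge is a user-defined predicate on that estimate. A high-level observer, using different sensors, tries to determine the value of the predicate.

Their general tool is the *double-estimator*. It records every pair consisting of a true state and a low-level estimate that the high-level observer considers possible. For an $n$-state system there are $n2^{n-1}$ such pairs, and hence up to $2^{n2^{n-1}}$ estimator states.

For distinguishability predicates, [1] gives singly exponential algorithms for six of the eight meaningful patterns. The remaining two are "you never know that I don't know" and its negation. For general predicates, four patterns are left to the double-estimator.

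This raises two questions. How much of the information in the double-estimator is necessary? And which feature of the predicate determines the answer?

### 1.2 Our Contributions

We answer both questions up to a constant factor in the exponent. The table gives the worst-case order of the logarithm of the monitor size. The logarithm of the length of a shortest counterexample has the same order.

| Class of predicates | Arbitrary observations | Nested observations |
|---|---|---|
| Distinguishability | $\sqrt n\,2^n$ | $2^n/\sqrt n$ |
| Evidence size at most $c$ | $(\sqrt n+c)2^n$ | $(\sqrt n+c)2^n/n$ |
| All predicates | $n2^n$ | $2^n$ |

- First, we construct a quotient of the double-estimator that attains these bounds. For distinguishability, it saves a factor of order $\sqrt n$ in the exponent.
- Second, we prove matching lower bounds for every $1\le c\le n$ and all large $n$. The systems are deterministic, have eleven events and use natural projections. The low-level observer misses only one event. Thus the worst-case exponent keeps the same order until $c$ reaches $\sqrt n$, and then grows linearly in $c$.
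- Third, we show that the table also gives the nondeterministic space needed for verification, under the computability assumptions of Theorems 1 and 3. This lower bound applies to all algorithms.
- Finally, we extend the bounds to current-state detection. We also determine the worst-case exponent for the universal projection of nondeterministic automata.

### 1.3 Related Works

**High-Order Estimation in DES.** High-order opacity was introduced in [2], where it was observed to be PSPACE-hard. Doubly exponential constructions for second-order properties appear in [1–4]. Theorem 5.6 of [3], in the version cited below, asserts that the second-order observer is only singly exponential when the observations are nested. The nested case of our Theorem 2 shows that this assertion is false.

**Epistemic Logic and Automatic Relations.** Bozzelli, Maubert and Murano [5] determined the complexity classes of model checking knowledge and time at each alternation depth. Cohen and Lomuscio [6] obtained speed-ups for positive and negative specifications.

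The closest quantitative lower bound we know is due to Haase and Piórkowski [7]. Using tilings with addressed cells, they prove that emptiness after one universal projection is EXPSPACE-complete. They also give automata of size $O(j^4)$ whose projection needs $\Omega(2^{2^j})$ states. A doubly exponential cost for such alternations is therefore known, and our contribution is its precise order. In their setting, we improve $2^{2^{\Omega(n^{1/4})}}$ to $2^{\Omega(2^n/\sqrt n)}$ for automata of size $O(n)$.

**Antichains and Set Families.** Pruning subset constructions by inclusion is the idea behind antichain algorithms [8]. Our counting bound extends the order of magnitude known for monotone families [9] and union-closed families [10]. Its proof follows the fingerprint method of [11]. Evidence size is the hitting set complexity of Knop, Lovett, McGuire and Yuan [12], with the inputs complemented.

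Our address families draw on Talagrand's random DNFs [13] and on cardinality estimation by hashing [14]. Recognizing invalid computations goes back to Meyer and Stockmeyer [15].

### 1.4 Organization

Section 2 recalls the model, and Section 3 gives a motivating example. Section 4 states the main results. Sections 5 and 6 establish the upper and lower bounds. Section 7 presents two applications, and Section 8 concludes. The three longer proofs are collected in the Appendix.

## 2. Preliminaries

A system is a deterministic automaton $G=(X,\Sigma,\delta,x_0)$ with a partial transition function, $n=|X|$ states and generated language $\mathcal L(G)$. It is *live* if every state has an outgoing transition. The two observation functions
$$\mathcal H_o:\Sigma\to\Delta_o\cup\{\epsilon\},\qquad \mathcal H_a:\Sigma\to\Delta_a\cup\{\epsilon\}$$
extend to strings letter by letter.

They are *nested* if $\mathcal H_a=\pi\circ\mathcal H_o$ for some map $\pi:\Delta_o\to\Delta_a\cup\{\epsilon\}$. For natural projections onto $\Sigma_o$ and $\Sigma_a$, this means $\Sigma_a\subseteq\Sigma_o$.

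For $\beta\in\Delta_o^*$ and $Y\subseteq X$, let
$$g_\beta(Y)=\{\delta(y,w):y\in Y,\ \mathcal H_o(w)=\beta\}.$$
The map $g_\beta$ preserves unions. The low-level estimate is $\hat X_o(\beta)=g_\beta(\{x_0\})$, and $\hat X_o(\beta'\beta)=g_\beta(\hat X_o(\beta'))$.

After $\alpha\in\Delta_a^*$, the double-estimator stores the families
$$\mathcal F_x(\alpha)=\{\hat X_o(\mathcal H_o(s)):\mathcal H_a(s)=\alpha,\ \delta(x_0,s)=x\},\qquad x\in X.$$
We write $\mathcal F(\alpha)$ for their union.

Let $\mathtt{Kw}:2^X\to\{\mathtt T,\mathtt F\}$ be a predicate. The *verdict* of $\alpha\in\mathcal H_a(\mathcal L(G))$ is $\mathtt Y$ if $\mathtt{Kw}$ is true throughout $\mathcal F(\alpha)$. It is $\mathtt N$ if $\mathtt{Kw}$ is false throughout $\mathcal F(\alpha)$, and $\mathtt U$ otherwise. We call $\alpha$ a *witness* for its verdict.

The eight patterns of [1] can be read as follows [1, Theorem 1]:

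- $\langle\forall,\mathtt{Kw},\mathtt T,\mathtt U\rangle$ holds iff $\mathtt Y$ has no witness;
- $\langle\forall,\mathtt{Kw},\mathtt F,\mathtt U\rangle$ holds iff $\mathtt N$ has no witness;
- $\langle\forall,\mathtt{Kw},\mathtt T,\mathtt Y\rangle$ and $\langle\forall,\mathtt{Kw},\mathtt F,\mathtt N\rangle$ hold iff $\mathtt U$ has no witness;
- the four existential patterns are their negations.

For $T_{\rm spec}\subseteq X\times X$, the *distinguishability* predicate $\mathtt{Dis}(Y)$ is true iff $(Y\times Y)\cap T_{\rm spec}=\emptyset$.

**Definition 1 (Monitor).** A *monitor* is a deterministic finite automaton over $\Delta_a$, with outputs on its states, that outputs the verdict of every $\alpha\in\mathcal H_a(\mathcal L(G))$.

Space always means work space. We use three standard results for space-constructible $f(m)\ge\log m$:

- $\mathrm{NSPACE}(f)\subseteq\mathrm{DSPACE}(f^2)$ [16];
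- $\mathrm{NSPACE}(f)$ is closed under complement [17];
- some binary language in $\mathrm{NSPACE}(f)$ cannot be accepted in nondeterministic space $o(f)$ [17, 18].

## 3. Motivating Example

Consider the sets
$$Y_1=\{0,1,2\},\quad Y_2=\{0,1,3\},\quad Y_3=\{0,2,3\},\quad Y_4=\{0,1,2,3\}.$$
From a separate initial state, an event $(i,y)$ leads to $y$ whenever $y\in Y_i$. The low-level observer sees $i$, and the high-level observer sees $y$. After seeing $0$, the high-level observer knows the true state and considers all four estimates possible.

*Analysis.* For distinguishability, $Y_4$ can be forgotten, however the system continues. If $g_\beta(Y_4)$ contains no pair of $T_{\rm spec}$, neither does $g_\beta(Y_1)$. If it contains such a pair, the pair descends from at most two states of $Y_4$. Those states lie together in one of $Y_1,Y_2,Y_3$. So $Y_4$ never contributes a new truth value.

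For the predicate "at most three candidates remain", forgetting $Y_4$ changes the verdict from $\mathtt U$ to $\mathtt Y$. The difference is that four states are needed to refute this predicate, whereas two suffice to refute distinguishability.

## 4. Evidence Size and Main Results

### 4.1 Evidence Size of a Predicate

Write $[C,Y]=\{Y':C\subseteq Y'\subseteq Y\}$.

**Definition 2 (Evidence Size).** Let $1\le c\le n$. A predicate has *evidence size at most $c$* if every $Y\subseteq X$ has a subset $C$ with $|C|\le c$ such that the predicate is constant on $[C,Y]$.

Every predicate has evidence size at most $n$. Distinguishability has evidence size at most $2$: take an offending pair if there is one, and $C=\emptyset$ otherwise.

Our lower bounds use predicates specified by two sets $X_B,X_C\subseteq X$ and a threshold $\tau$:
$$\mathtt{Kw}(Y)=\mathtt T\iff Y\cap X_B=\emptyset\ \text{ and }\ \big(Y\cap X_C=\emptyset\text{ or }|Y|\ge\tau\big).\tag{1}$$
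Their evidence size is at most $\max(1,\tau)$. A false value is fixed by one state of $X_B$ or $X_C$. A true value is fixed by the empty set or by any $\tau$ states of $Y$. For $\tau=0$, predicate (1) is distinguishability with $T_{\rm spec}=X_B\times X_B$.

### 4.2 Main Results

Each theorem has a general case and a nested case. Put
$$\Phi(n,c)=\begin{cases}(\sqrt n+c)\,2^n&\text{in the general case},\\(\sqrt n+c)\,2^n/n&\text{in the nested case}.\end{cases}$$
The implied constants below do not depend on $n$ or $c$.

**Theorem 1.** Let $G$ have $n$ states, and let $\mathtt{Kw}$ have evidence size at most $c$.

1. There is a monitor with $2^{O(\Phi(n,c))}$ states.
2. Every verdict that has a witness has one of length $2^{O(\Phi(n,c))}$.
3. Suppose the alphabet is fixed, $c$ is given, and $\mathtt{Kw}$ can be evaluated in space polynomial in $n$. Then all eight patterns can be decided in nondeterministic space $O(\Phi(n,c))$.

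**Theorem 2.** In each case there are an alphabet of eleven events and two natural projections with the following property. For all sufficiently large $n$ and all $1\le c\le n$, there are a live $n$-state system and a predicate (1) of evidence size at most $c$ such that:

1. $\mathtt N$ has a witness, but every such witness has length $2^{\Omega(\Phi(n,c))}$;
2. every monitor has $2^{\Omega(\Phi(n,c))}$ states.

For $c=1$, the predicate is a distinguishability predicate.

**Theorem 3.** Let $c(n)$ be an integer function computable in space $O(n)$, with $1\le c(n)\le n$ and $c(n)\le c(n+1)\le c(n)+1$. Then $\langle\forall,\mathtt{Kw},\mathtt F,\mathtt U\rangle$ cannot be decided in nondeterministic space $o(\Phi(n,c(n)))$. This holds on the alphabet and projections of Theorem 2, for predicates (1) of evidence size at most $c(n)$. For $c(n)=1$, distinguishability predicates suffice.

Negating a predicate preserves its evidence size and exchanges $\mathtt Y$ with $\mathtt N$. Hence, over predicates of evidence size at most $c$, the bounds are tight for all four patterns not covered by the twin-estimator of [1]. For distinguishability, they are tight for the two patterns that [1] leaves to the double-estimator.

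## 5. Upper Bounds by Closed Estimators

### 5.1 Closed Families

Fix $c\ge1$. For $\mathcal F\subseteq2^X$, define
$$\operatorname{cl}(\mathcal F)=\{Y\subseteq X:[C,Y]\cap\mathcal F\ne\emptyset\text{ for all }C\subseteq Y\text{ with }|C|\le c\}.$$
This operator is monotone and idempotent. It satisfies $\mathcal F\subseteq\operatorname{cl}(\mathcal F)$ and $\operatorname{cl}(\emptyset)=\emptyset$. A family equal to its closure is *closed*.

Write $g_\beta[\mathcal F]=\{g_\beta(Y):Y\in\mathcal F\}\setminus\{\emptyset\}$.

**Proposition 1.**

1. A predicate of evidence size at most $c$ takes the same set of values on $\mathcal F$ and on $\operatorname{cl}(\mathcal F)$.
2. $g_\beta[\operatorname{cl}(\mathcal F)]\subseteq\operatorname{cl}(g_\beta[\mathcal F])$.

*Proof.* Let $Y\in\operatorname{cl}(\mathcal F)$. For 1), choose $C$ as in Definition 2. Some member of $\mathcal F$ lies in $[C,Y]$, and it has the same value as $Y$.

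For 2), suppose $g_\beta(Y)\ne\emptyset$, and let $C'\subseteq g_\beta(Y)$ with $|C'|\le c$. Enlarging $C'$ only shrinks $[C',g_\beta(Y)]$, so we may assume $C'\neq\emptyset$. Choosing one predecessor for each element of $C'$ gives $C\subseteq Y$ with $|C|\le c$ and $C'\subseteq g_\beta(C)$. Take $Y'\in\mathcal F\cap[C,Y]$. Then $g_\beta(Y')$ is nonempty and lies in $[C',g_\beta(Y)]$. ∎

The saving comes from the fact that closed families have short descriptions.

**Proposition 2.** Every closed family has a code of $O((\sqrt n+c)2^n/n)$ bits. Given the code, membership can be decided in additional space polynomial in $n$.

*Proof.* See the Appendix. ∎

### 5.2 Closed Estimators

**Definition 3 (Closed Estimator).** The state of the *closed estimator* after $\alpha$ is the tuple $(\operatorname{cl}(\mathcal F_x(\alpha)))_{x\in X}$. In the nested case, it is the single family $\operatorname{cl}(\mathcal F(\alpha))$.

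*Proof of Theorem 1.* For $\sigma\in\Delta_a$, we have
$$\mathcal F_{x'}(\alpha\sigma)=\bigcup_{x,w:\ \mathcal H_a(w)=\sigma,\ \delta(x,w)=x'}g_{\mathcal H_o(w)}[\mathcal F_x(\alpha)].\tag{2}$$
In the nested case, $\mathcal F(\alpha)=\{\hat X_o(\beta):\pi(\beta)=\alpha\}\setminus\{\emptyset\}$, so
$$\mathcal F(\alpha\sigma)=\bigcup_{\beta:\ \pi(\beta)=\sigma}g_\beta[\mathcal F(\alpha)].\tag{3}$$

By Proposition 1(2), replacing the families on the right by their closures does not change the closure of either union. Hence the closed estimator has well-defined deterministic transitions.

Its state determines whether $\alpha$ can be observed, since this holds iff some stored family is nonempty. By Proposition 1(1), its state also determines the verdict. Proposition 2 bounds the number of states by $2^{O(\Phi(n,c))}$, which proves 1). A shortest witness visits no state twice, which proves 2).

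For 3), guess a witness symbol by symbol and keep the code of the current state. At each step, guess the next code, within the length bound of Proposition 2, and check it on every subset of $X$.

Membership in the union in (2) or (3) is a reachability question. Its vertices consist of a state, a subset of $X$, and a flag recording whether $\sigma$ has been seen. It can therefore be decided in polynomial space. The closure adds two quantifiers over subsets, so it also takes polynomial space. The initial state and the verdict are checked in the same way.

Thus the existence of a witness is decidable in nondeterministic space $O(\Phi(n,c))$. Closure under complement gives the universal patterns. ∎

## 6. Lower Bounds by Token Systems

We make the high-level observer verify a computation on $\Omega(\Phi(n,c))$ tape cells. Each cell is named by an address that can be stored in a low-level estimate. Every state spent on other purposes halves the number of addresses, so all but a constant number of states must be used for this storage.

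### 6.1 Address Families

Write $[m]=\{1,\dots,m\}$.

**Proposition 3.** Let $m\ge36$ and $0\le k\le m/4$. There are a family $\mathcal B$ of subsets of $[m]$, each of size at least $m/2$, and $k$-element sets $C(B)\subseteq B$ such that
$$B,B'\in\mathcal B,\quad C(B')\subseteq B\subseteq B'\quad\Longrightarrow\quad B=B'.\tag{4}$$
We have $|\mathcal B|\ge2^m/(2\sqrt m)$ if $k=0$, and $|\mathcal B|\ge k2^m/(64m)$ if $k\ge1$. The pairs $(B,C(B))$ can be listed deterministically in space $O(m)$.

*Proof.* See the Appendix. ∎

For $k=0$, condition (4) describes an antichain. For $k\gg\sqrt m$, the family is much larger than any antichain. This is possible because the set $C(B)$ is chosen so that it reveals the size of $B$.

An *address* is a pair $(B,p)$ with $B\in\mathcal B$ and $p\in B\setminus C(B)$. In the nested case, we allow only the least such $p$. The number $W$ of addresses satisfies
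$$W\ge m|\mathcal B|/4\quad\text{(general case)},\qquad W=|\mathcal B|\quad\text{(nested case)}.\tag{5}$$
In both cases $W\ge m$.

### 6.2 Token Systems

Let $\Omega$ consist of the two *public* events $\mathsf{wait},\mathsf{tick}$ and the seven *operations*
$$\mathsf{put},\ \mathsf{mark},\ \mathsf{erase},\ \mathsf{empty},\ \mathsf{only},\ \mathsf{bit}_0,\ \mathsf{bit}_1.$$
Set $\Sigma=\Omega\cup\{\mathsf{alarm},\mathsf{quit}\}$ and $\Sigma_o=\Sigma\setminus\{\mathsf{alarm}\}$. The high-level observer sees $\{\mathsf{wait},\mathsf{tick},\mathsf{alarm}\}$ in the general case and $\{\mathsf{wait},\mathsf{tick}\}$ in the nested case.

Fix $u\in\{0,1\}^m$ and a ring of cells $r_0,\dots,r_{m-1}$. The last four operations are *tests*, and each has a *forbidden set*:
$$\mathsf{empty}:\{r_0\},\qquad\mathsf{only}:\{r_1,\dots,r_{m-1}\},\qquad\mathsf{bit}_b:\{r_{i\bmod m}:i\in[m],\ u_i\ne b\}.$$

Let $R_1,R_2\subseteq\Omega^*$ be regular. Choose a complete deterministic automaton over $\Omega$, with state set $Q$ and initial state $q_0$, whose state $q(w)$ after $w$ determines membership in both languages.

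**Definition 4 (Token System).** The *token system* has states $Q\cup\{r_0,\dots,r_{m-1}\}\cup\{x_0,h,z,\bot,\top\}$ and exactly the following transitions.

- States of $Q$ follow their automaton on $\Omega$, and go to $z$ on $\mathsf{alarm}$.
- The state $z$ goes to $r_0$ on $\mathsf{put}$.
- Both $x_0$ and $h$ go to $r_0$ on $\mathsf{mark}$, and to $h$ on every other event of $\Omega$. In addition, $x_0$ goes to $q_0$ on $\mathsf{alarm}$.
- The cell $r_i$ goes to $r_{(i+1)\bmod m}$ on $\mathsf{tick}$, and to $\bot$ on a test that forbids it. The event $\mathsf{erase}$ is undefined at $r_0$. All remaining events of $\Omega$ are self-loops at $r_i$.
- The state $\bot$ loops on $\Omega$, and goes to $\top$ on $\mathsf{alarm}$.
- The state $\top$ loops on $\mathsf{wait},\mathsf{tick},\mathsf{alarm}$. In the general case only, it also loops on $\mathsf{quit}$.

Its predicate is (1), with a threshold $\tau$ and
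$$X_B=\{\bot\}\cup\{q(w):w\notin R_1\cup R_2\},\qquad X_C=\{q(w):w\in R_2\setminus R_1\}.$$

The system is deterministic and live, and it has $m+|Q|+5$ states.

We call $w\in\Omega^*$ a *script* and interpret it as moving tokens. Initially the ring is empty, and one *marked* token is at $h$.

- $\mathsf{tick}$ advances every token on the ring by one cell.
- $\mathsf{put}$ adds an ordinary token at $r_0$.
- $\mathsf{mark}$ moves the marked token to $r_0$ if it is still at $h$.
- $\mathsf{erase}$ removes all tokens at $r_0$.
- A test *fails* if its forbidden set contains a token.

A script is *clean* if no test fails. For a clean script, let $S(w)$ be the final set of occupied places. A clean script is *safe* if it never erases the marked token. It is *successful* if
$$w\in R_1,\qquad\text{or}\qquad w\in R_2\text{ and }|S(w)|+2\ge\tau.$$
A script is *over* $\alpha$ if its sequence of public events is $\alpha$.

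**Proposition 4.** Every string in $\Sigma_a^*$ can be observed. Its verdict is $\mathtt N$ iff it belongs to $\{\mathsf{wait},\mathsf{tick}\}^*$ and no safe successful script is over it. In the nested case, the same holds with "safe" omitted.

*Proof.* Induction on $w\in\Omega^*$ shows that
$$\hat X_o(w)=\{q(w),z\}\cup S(w)\tag{6}$$
for clean $w$, where $h$ is read as $x_0$ if $w=\epsilon$. Indeed, the unobservable $\mathsf{alarm}$ restores $z$ after every event, so $\mathsf{put}$ always supplies a token. The other transitions implement the token moves directly.

If $w$ is not clean, its estimate contains $\bot$. Hence $\mathtt{Kw}(\hat X_o(w))$ is true iff $w$ is successful. In the absence of alarms, the true state follows the marked token. So a clean script belongs to $\mathcal L(G)$ iff it is safe.

The string $\mathsf{mark}\,\mathsf{empty}$ leads to $\bot$, from which every $\alpha\in\Sigma_a^*$ can be generated. This proves the first claim.

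Consider the general case. If $\alpha$ contains an alarm, then $\mathsf{mark}\,\mathsf{empty}\,\alpha\,\mathsf{quit}$ belongs to $\mathcal L(G)$ and has estimate $\{\top\}$. The predicate is true there, so the verdict is not $\mathtt N$. If $\alpha$ contains no alarm, no string observed as $\alpha$ reaches $\top$. These strings are therefore exactly the scripts over $\alpha$ that belong to $\mathcal L(G)$, and the claim follows.

In the nested case, $\mathsf{quit}$ never occurs, and $\mathsf{alarm}\,w\in\mathcal L(G)$ for every script $w$. Thus the low-level observations consistent with $\alpha$ are exactly the scripts over $\alpha$. ∎

### 6.3 Simulating Computations

Let $M$ be a one-tape nondeterministic Turing machine. We run it on $W$ cells, which initially contain $u$ followed by blanks. The two end cells are flagged. We assume that $M$ never leaves the tape, does not accept initially, and accepts only with its head on the last cell.

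**Proposition 5.** Fix $M$ and an integer function $0\le k(u)\le|u|/4$ computable in linear space. There is a constant $n_0$ with the following property. For $u\in\{0,1\}^m$ with $m\ge36$, let $W$ be the number of addresses for $m$ and $k=k(u)$. One can construct in polynomial space a token system with $m+n_0$ states such that:

1. its threshold is $\tau=0$ if $k=0$, and $\tau=k+3$ otherwise;
2. $\mathtt N$ has a witness iff $M$ accepts $u$ on $W$ cells;
3. every witness for $\mathtt N$ is at least as long as a shortest accepting computation.

*Proof.* See the Appendix. ∎

The idea is that the public events spell out a computation, and a successful script exposes an error in it. The high-level observer is certain that the predicate is false exactly when it has seen a complete, correct, accepting computation.

For $m\ge36$ and $1\le c\le2m$, define
$$\kappa(m,c)=\begin{cases}0&\text{if }c\le\sqrt m,\\\min(c-3,\lfloor m/4\rfloor)&\text{otherwise}.\end{cases}$$
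In the second case $\kappa(m,c)\ge c/10$. With $k=\kappa(m,c)$, the predicate in Proposition 5 has evidence size at most $c$. Proposition 3 and (5) give
$$W=\Omega(\Phi(m,c)).\tag{7}$$
For $c=1$ we have $\tau=0$, so the predicate is distinguishability.

*Proof of Theorem 2.* Let $k(u)$ be the smaller of $\lfloor|u|/4\rfloor$ and the number of ones in $u$. Let $M$ clear its tape, count in binary through all $2^W$ values, and then accept. These choices fix $n_0$.

Given $n\ge\max(2n_0,72)$ and $c\le n$, put $m=n-n_0$. Choose $u\in\{0,1\}^m$ with $\kappa(m,c)$ ones. By Proposition 5 and (7), $\mathtt N$ has a witness, and every witness has length at least
$$2^W-1=2^{\Omega(\Phi(n,c))}.$$

Take a shortest witness and any monitor. If the monitor repeated a state along this witness, deleting the intervening segment would give a shorter string with output $\mathtt N$. That string can be observed by Proposition 4, so it would be a shorter witness. Hence no state is repeated, and 2) follows. ∎

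*Proof of Theorem 3.* Up to a constant factor, $f(m)=\Phi(m,c(m))$ is space-constructible. Choose a binary language $L\in\mathrm{NSPACE}(f)$ that cannot be accepted in nondeterministic space $o(f)$.

Set $k(u)=\kappa(m,c(m))$ for $m=|u|\ge36$. By closure under complement, tape compression and (7), some machine $M$ accepts $u$ on $W$ cells iff $u\notin L$. The system of Proposition 5 then satisfies $\langle\forall,\mathtt{Kw},\mathtt F,\mathtt U\rangle$ iff $u\in L$.

This system has $n=m+n_0$ states, and its predicate has evidence size at most $c(m)\le c(n)$. Since $c(n)\le c(m)+n_0$, we have $\Phi(n,c(n))=O(f(m))$. An algorithm using space $o(\Phi(n,c(n)))$ would therefore accept $L$ in space $o(f)$, a contradiction. ∎

## 7. Applications

### 7.1 Current-State Detection

The running example of [1] uses $T_{\rm spec}=\{(x,x'):x\ne x'\}$. Here the low-level observer has knowledge exactly when its estimate is a singleton.

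**Corollary 1.** The lower bounds of Theorems 2 and 3 for $c=1$ hold for current-state detection with twelve events. They match Theorem 1.

*Proof.* Take a token system with $\tau=0$. Add a state $ok$ and an event $\mathsf{sort}$ seen only by the low-level observer. This event sends $X_B$ to $\bot$, and every other state, including $ok$, to $ok$.

Before $\mathsf{sort}$ or $\mathsf{quit}$ occurs, every estimate contains a state of $Q$ and $z$, so it is not a singleton. After $w\,\mathsf{sort}$, the estimate is $\{ok\}$ if $w$ is successful. Otherwise it contains $\bot$ and $\top$, and it continues to do so as long as $\mathsf{quit}$ does not occur.

In the general case, $\mathsf{quit}$ still requires an earlier alarm and gives the singleton $\{\top\}$. In the nested case it never occurs. Since $\mathsf{sort}$ is defined everywhere, the witnesses for $\mathtt N$ are those described in Proposition 4. The proofs of Theorems 2 and 3 now apply with $n_0+1$ in place of $n_0$. ∎

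### 7.2 Universal Projection

For a nondeterministic finite automaton (NFA) $A$ over $\Gamma_1\times\Gamma_2$, let $\forall A$ be the set of $\alpha\in\Gamma_1^*$ such that $A$ accepts $(\alpha,\beta)$ for every $\beta\in\Gamma_2^{|\alpha|}$.

**Corollary 2.** If $A$ has $n$ states, then $\forall A$ has a deterministic automaton with $2^{O(2^n/\sqrt n)}$ states. Conversely, over fixed alphabets and for all large $n$, there is an $n$-state $A$ with $O(n)$ transitions such that every NFA for $\forall A$ has $2^{\Omega(2^n/\sqrt n)}$ states.

*Proof.* The upper bound is the usual antichain argument. After $\alpha$, store the upward closure of the family of state sets reached by the pairs $(\alpha,\beta)$. This determines both acceptance and the next stored family. Upward closed families are closed for $c=1$, so Proposition 2 applies.

For the lower bound, take the nested system of Theorem 2 with $c=1$. Let $\Gamma_1=\{\mathsf{wait},\mathsf{tick}\}$, and let $\Gamma_2$ consist of the pairs $(v,v')$ of operation strings of length at most two. On the letter $(\sigma,(v,v'))$, the NFA follows any system string whose low-level observation is $v\sigma v'$. Its initial state is $x_0$, and its accepting set is $X_B$. Each state has boundedly many successors.

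The scripts in $R_1\cup R_2$, as constructed in the Appendix, never have more than two consecutive operations. So all successful scripts over a nonempty $\alpha$ are represented. Also, $\epsilon$ is neither in $\forall A$ nor a witness for $\mathtt N$. By Proposition 4, $\forall A$ is exactly the set of witnesses for $\mathtt N$.

An NFA for a nonempty language has more states than the length of its shortest word. Theorem 2 completes the proof. ∎

In [7], the quantified word may have any length. The lower bound carries over by accepting all pairs of unequal lengths, which costs $O(1)$ extra states.

## 8. Conclusion

We have determined the worst-case cost of the inference introduced in [1] for predicates of every evidence size. For unrestricted predicates, the double-estimator is optimal up to a constant factor in its exponent. For distinguishability, the exponent can be reduced by a factor of order $\sqrt n$, and this is best possible. Nested observations save a further factor of $n$.

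Two questions remain. Our lower-bound constant is very small, because it contains the factor $2^{-n_0}$, and we have not determined the best constant. Also, the results are worst cases over classes of predicates, and a particular predicate may be much cheaper.

## 9. Appendix

### Proof of Proposition 2

We may assume $n\ge9$. Let $\mathcal F$ be closed, and put $\mathcal D=2^X\setminus\mathcal F$. Call $[C,Y]$ a *$c$-interval* if $C\subseteq Y$ and $|C|\le c$. Since $\mathcal F$ is closed, every $Y\in\mathcal D$ is the top of a $c$-interval contained in $\mathcal D$.

*The code.* Start with $\mathcal U=\emptyset$. While some $c$-interval contained in $\mathcal D$ has at least $n^2$ members outside $\mathcal U$, add its members to $\mathcal U$. At most $2^n/n^2$ intervals are selected. Listing them takes at most $2^{n+1}/n$ bits.

Define
$$\mathcal V=\{Y:|[C,Y]\setminus\mathcal U|<n^2\text{ for some }c\text{-interval }[C,Y]\}.$$
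The list determines $\mathcal V$, and the stopping rule gives $\mathcal U\subseteq\mathcal D\subseteq\mathcal V$.

The code consists of the list, followed by one bit for each member of $\mathcal V\setminus\mathcal U$ in lexicographic order. That bit records membership in $\mathcal D$. Membership in $\mathcal U$ and $\mathcal V$, and the rank of a set in $\mathcal V\setminus\mathcal U$, can be computed by enumeration in polynomial space.

*Its length.* It remains to bound $|\mathcal V|-|\mathcal U|$. Let $Y\in\mathcal V$ have size $\ell\ge n/3$, and let $C$ certify its membership. Delete three distinct elements of $Y$, chosen uniformly at random.

The result leaves $[C,Y]$ with probability at most $3c/\ell$. It lies in $[C,Y]\setminus\mathcal U$ with probability at most $n^2/\binom\ell3$. Hence it lies outside $\mathcal U$ with probability at most
$$\eta=\frac{9c}{n}+\frac{n^2}{\binom{\lceil n/3\rceil}{3}}=O(c/n).$$

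Let $u_\ell$ and $v_\ell$ be the proportions of $\ell$-element sets that belong to $\mathcal U$ and $\mathcal V$. Deleting three random elements from a uniform $\ell$-set gives a uniform $(\ell-3)$-set. Thus $v_\ell\le u_{\ell-3}+\eta$ for $\ell\ge n/3$. Summing over the levels gives
$$|\mathcal V|-|\mathcal U|\le\sum_{\ell<n/3}\binom n\ell+\eta2^n+\sum_{\ell=0}^n u_\ell\left(\binom n{\ell+3}-\binom n\ell\right).$$

The first sum is at most $e^{-n/18}2^n$ by Hoeffding's inequality. The binomial coefficients are unimodal, so their positive one-step increments sum to at most $\binom n{\lfloor n/2\rfloor}$. Since $0\le u_\ell\le1$, the last sum is at most $3\binom n{\lfloor n/2\rfloor}=O(2^n/\sqrt n)$. The total is $O((\sqrt n+c)2^n/n)$. ∎

### Proof of Proposition 3

For $k=0$, take all sets of size $\lceil m/2\rceil$, with $C(B)=\emptyset$. From now on let $k\ge1$.

*The family.* Let $P$ be the least prime above $2^m$, and identify subsets of $[m]$ with integers below $2^m$. For independent uniform $a_0,a_1\in\{0,\dots,P-1\}$, put
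$$H(C)=(a_1C+a_0)\bmod P.$$
These values are uniform and pairwise independent. For $|B|\ge k$, let $\mu(B)$ be the least value of $H$ on the $k$-subsets of $B$. Let $C(B)$ be the first $k$-subset that attains it.

For $j\ge0$, define
$$d=\lceil3m/k\rceil,\qquad\ell_j=\lceil m/2\rceil+jd,\qquad b_j=\binom{\ell_j}k,\qquad\theta_j=\lfloor P/b_j\rfloor.$$
Whenever $\ell_j\le m$, we have $b_{j+1}/b_j\ge(1+d/m)^k\ge4$. Set
$$\mathcal B=\{B\subseteq[m]:|B|=\ell_j\text{ and }\theta_{j+1}\le\mu(B)<\theta_j\text{ for some }j\}.$$

*Condition (4).* Suppose $B,B'\in\mathcal B$ and $C(B')\subseteq B\subseteq B'$. Then
$$\mu(B')\le\mu(B)\le H(C(B'))=\mu(B').$$
The intervals $[\theta_{j+1},\theta_j)$ are disjoint, so $B$ and $B'$ have the same index $j$. They therefore have the same size, and $B=B'$.

*Size.* Fix $B\subseteq[m]$ of size $\ell_j$, and put $y=b_j\theta_j/P$. Since $b_j<P$, we have $1/2\le y\le1$. Pairwise independence and the Bonferroni inequality give
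$$\Pr[\mu(B)<\theta_j]\ge y-y^2/2\ge3/8.$$
The union bound gives
$$\Pr[\mu(B)<\theta_{j+1}]\le b_j/b_{j+1}\le1/4.$$
Hence $B\in\mathcal B$ with probability at least $1/8$. The binomial coefficients decrease above the middle level, and $d\le4m/k$. Therefore
$$\mathbb E|\mathcal B|\ge\frac18\sum_j\binom m{\ell_j}\ge\frac{2^{m-1}}{8d}\ge\frac{k2^m}{64m}.$$

*Space.* All the numbers involved have $O(m)$ bits. Find $P$ by trial division. By exhaustive counting, find the first pair $(a_0,a_1)$ that maximizes $|\mathcal B|$, and then list that family. Each step takes space $O(m)$. ∎

### Proof of Proposition 5

*Step 1: Tilings.* We use the standard encoding of computations by tiles [19]. A tile describes one tape cell during one step of $M$. It records the content of the cell before and after the step, including the machine state if the head is present. It also records the direction and state of any head crossing at its two sides. Let $\Theta$ be the finite set of tiles consistent with the transitions of $M$.

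Horizontal neighbors must agree on their common crossing. Vertical neighbors must agree on the cell content. A tile is *permitted* at row $r$ and column $j$ if it has no crossing at an outer border and, when $r=1$, agrees with the initial configuration.

A tile is *accepting* if its content after the step includes an accepting state. Tilings with $t$ rows, $W$ columns, permitted tiles and an accepting last tile correspond to accepting computations with $t$ steps.

*Step 2: Generating addresses.* List the addresses as $(B_1,p_1),\dots,(B_W,p_W)$. We use a deterministic one-tape machine $D$ that runs forever on input $u$. For $r=1,2,\dots$ and $j=1,\dots,W$, in that order, it passes through one *display* configuration with the following properties.

- The head is on the first cell, in a state used only for displays.
- That state specifies whether $j=W$, and which tiles are permitted at $(r,j)$.
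- Cell $i$ shows whether $i\in B_j$, whether $i\in C(B_j)$, and whether $i=p_j$.

Besides the work space for $k(u)$ and Proposition 3, the machine needs only $u$, the index $j$, and a flag for $r=1$. This is $O(m)$ bits. By enlarging its tape alphabet, we let $D$ use exactly $m$ cells. The machine $D$ does not depend on $u$ or $m$.

Write its configurations as words of length $m$ over a fixed alphabet $\Lambda$, with the end cells flagged. Their concatenation $\lambda_1\lambda_2\cdots$ is the unique sequence satisfying
$$\lambda_i=\psi(u_i,[i=1],[i=m])\quad(i\le m),\qquad\lambda_{i+m}=\varphi(\lambda_{i-1},\lambda_i,\lambda_{i+1})\quad(i\ge1),\tag{8}$$
for fixed functions $\psi$ and $\varphi$. Here brackets denote truth values, and $\lambda_0$ is a dummy symbol. The flags allow $\varphi$ to ignore a neighbor that belongs to another configuration.

*Step 3: Valid words.* Let $\Gamma=\Lambda\times\Theta$. In a word over $\Gamma$, the *tile of a display* is the $\Theta$-component of its first letter. Call the word *valid* if it satisfies the following conditions.

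- **(V1)** Its $\Lambda$-track is a prefix of $\lambda_1\lambda_2\cdots$.
- **(V2)** It ends with a complete display that has $j=W$ and an accepting tile. Every display has a permitted tile, and successive displays in a row match horizontally.
- **(V3)** Displays in the same column of successive rows match vertically.

Valid words exist iff $M$ accepts $u$ on $W$ cells. Each is at least as long as the computation it describes.

There is a regular language $J\subseteq\Gamma^+$, independent of $u$ and $m$, such that a word satisfying (V1) belongs to $J$ iff it satisfies (V2). Its automaton reads the flags and display states, and remembers the previous tile.

Encode the $i$-th letter of $\Gamma$ as $\mathsf{wait}^i\mathsf{tick}$. From now on, a letter inside a script stands for its code, so each letter advances the ring once. For $\gamma\in\Gamma$, let $\bar\gamma$ denote its $\Lambda$-component.

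*Step 4: Detecting violations of (V1) and (V2).* Let $R_1$ consist of three types of scripts. In the last two, $v\in\Gamma^*$ is arbitrary.

(a) All strings of public events that do not encode a word of $J$.

(b) All scripts
$$\mathsf{put}\ (\gamma_1\,\mathsf{empty})\cdots(\gamma_{i-1}\,\mathsf{empty})\ \gamma_i\ e\ \mathsf{bit}_b\ v,$$
where $i\ge1$, $e\in\{\mathsf{empty},\mathsf{only}\}$, and $\bar\gamma_i\ne\psi(b,[i=1],[e=\mathsf{only}])$.

(c) All scripts
$$\gamma_1\cdots\gamma_i\ \mathsf{put}\ (\gamma_{i+1}\,\mathsf{empty})\cdots(\gamma_{l-1}\,\mathsf{empty})\ \gamma_l\ \mathsf{only}\ v,$$
where $i\ge1$, $l\ge i+2$, and $\bar\gamma_l\ne\varphi(\bar\gamma_{i-1},\bar\gamma_i,\bar\gamma_{i+1})$, with $\bar\gamma_0=\lambda_0$.

This language is regular and independent of $u$ and $m$.

A token first returns to $r_0$ after exactly $m$ letters. Hence a script of type (b) is clean iff $i\le m$, $b=u_i$, and $e=\mathsf{only}$ exactly when $i=m$. A script of type (c) is clean iff $l=i+m$. Scripts of type (a) are always clean. None of these scripts moves the marked token, so the clean ones are safe.

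By (8), a clean script of $R_1$ exists over $\alpha$ iff $\alpha$ does not encode a word satisfying both (V1) and (V2).

*Step 5: Detecting violations of (V3).* Define $R_2$ by a finite automaton that reads an encoded word and guesses two displays in successive rows whose tiles do not match vertically. To check that the rows are successive, it requires exactly one display with $j=W$ from the first chosen display, inclusive, to the second, exclusive.

Let the two displays show $(B,p)$ and $(B',p')$. The automaton requires the following operations, and no others.

| Position | Condition | Operation |
|---|---|---|
| After letter $i$ of the first display | $i=p$ | $\mathsf{mark}$ |
| After letter $i$ of the first display | $i\in B\setminus\{p\}$ | $\mathsf{put}$ |
| After letter $i$ of the second display | $i\notin B'$ | $\mathsf{empty}$ |
| After letter $i$ of the second display | $i\in B'\setminus(C(B')\cup\{p'\})$ | $\mathsf{erase}$ |

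Each condition is visible in the letter just read. Thus $R_2$ is regular and independent of $u$ and $m$. Its behavior on words violating (V1) or (V2) is irrelevant, because Step 4 already covers those words.

Suppose the word satisfies (V1) and (V2). Every configuration has length $m$. Consequently, just after letter $i$ of the second display, the only token that can be at $r_0$ is the one placed after letter $i$ of the first display. It follows that:

- the script is clean iff $B\subseteq B'$;
- if it is clean, then $|S(w)|=|B\cap(C(B')\cup\{p'\})|$;
- if it is clean, then it is safe iff $p\in C(B')\cup\{p'\}$.

The script contains $\mathsf{mark}$, so it is not in $R_1$. If $k\ge1$, then $\tau=k+3$, and the script is successful iff
$$C(B')\cup\{p'\}\subseteq B\subseteq B'.$$
If $k=0$, then $\tau=0$, and the script is successful iff $B\subseteq B'$. In either situation, (4) shows that success is equivalent to $B=B'$.

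Now suppose $B=B'$. Since $p\notin C(B)$, the script is safe iff $p=p'$. In the nested case, $p=p'$ holds automatically.

Thus the script meets the requirement of Proposition 4 iff the two addresses coincide, that is, iff the displays are in the same column. Such a script exists exactly when (V3) fails.

*Step 6: Conclusion.* By Proposition 4 and Steps 4 and 5, the witnesses for $\mathtt N$ are exactly the codes of valid words. This proves 2) and 3), and 1) is our choice of threshold.

The automaton for $R_1$ and $R_2$ does not depend on $u$ or $m$, so $n_0=|Q|+5$ is a constant. The remaining transitions and the threshold are computed directly from $u$ and $k(u)$. ∎
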